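# GLOBAL SOLUTIONS OF THE KORTEWEG-DE VRIES-BURGERS EQUATION ON A BOUNDED DOMAIN WITH MEASURE AND DIPOLE SOURCES, DOWN TO ZERO VISCOSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forced KdV-Burgers equation on a bounded interval, over a finite time horizon, with viscosity $0\le\gamma\le\gamma_0$. For large sources in $L^2(0,T;H^{-1})$, Boulanger and Trautmann proved global well-posedness in $L^2$ when $\gamma>0$, with a bound that diverges as $\gamma\to0$. We prove it for all $\gamma\in[0,\gamma_0]$, with a bound that is independent of $\gamma$ and polynomial in the source. Our class of sources is also larger. It contains the derivatives of $L^2(0,T)$-valued measures, and the time regularity it requires of point sources is optimal. Boundary data are allowed in the endpoint space $H^{1/3}\times H^{1/3}\times L^2$, and the inviscid limit holds at the rate $O(\gamma)$. As a consequence, sparse optimal control problems for the KdV equation are solvable without a norm constraint or a state penalty.

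**Key words.** Korteweg-de Vries equation, Irregular sources, Kato smoothing, Inviscid limit, Sparse optimal control

**AMS subject classifications.** 35Q53, 35B45, 35Q93, 49J20

## 1. Introduction.

The Korteweg-de Vries (KdV) equation describes long waves in a shallow channel. An uneven bottom or a surface pressure enters the model through its spatial derivative. A step in the bottom therefore produces a Dirac measure, while a narrow obstacle or a concentrated pressure produces a dipole $\partial_x\delta$ [1]. Adding a viscosity $\gamma\ge0$ leads to the KdV-Burgers (KdVB) equation. With $I=(0,T)$, $\Omega=(0,L)$ and $Q=I\times\Omega$, it reads
$$
\begin{cases}
\partial_ty+\partial_xy+\partial_{xxx}y-\gamma\partial_{xx}y+y\partial_xy=f&\text{in }Q,\\
y(\cdot,0)=h_0,\quad y(\cdot,L)=h_1,\quad \partial_xy(\cdot,L)=h_2&\text{in }I,\\
y(0,\cdot)=y_0&\text{in }\Omega .
\end{cases}\tag{1.1}
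$$
To locate such sources from observations, or to generate a given wave, one minimizes
$$
\frac12\|y-y_Q\|^2_{L^2(I\times\Omega_o)}+\frac12\|y(T)-y_T\|^2_{L^2(\Omega_o)}+\alpha\|u\|_{\mathcal M(\Omega_c,L^2(I))}\tag{1.2}
$$
over vector measures $u$, with $f=u$ for steps and $f=\partial_xu$ for obstacles. This control cost goes back to [15].

Boulanger and Trautmann [4] studied the case $f=u$ with zero boundary data. They proved that (1.1) is globally well-posed for $y_0\in L^2(\Omega)$ and $f\in L^2(I,H^{-1}(\Omega))$ if $\gamma>0$ [4, Proposition 3.7 and Theorem 3.9]. Their bound is of order $1/\gamma$. For $\gamma=0$ they obtained solutions for short times or small data. They therefore had to restrict the size of $y_0$ and $u$, or to add an $L^4$-penalty to (1.2).

For $\gamma=0$, local well-posedness in $L^2(\Omega)$ holds for boundary data in $H^{1/3}\times H^{1/3}\times L^2$ [2]. There are also local results in negative Sobolev spaces [3, 12]; see the survey [6]. The global $L^2$ theory of Faminskii [9] and of Faminskii and Larkin [10] asks for more, namely $f\in L^1(I,L^2(\Omega))$ and $h_0,h_1\in H^{1/3+\varepsilon}(I)$. On the real line, Tsugawa [19] obtained global solutions for rough forces that do not depend on time, including multiples of $\partial_x\delta$.

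Our main result, Theorem 3.8, gives a unique global solution of (1.1) for every $\gamma\in[0,\gamma_0]$ and all data
$$
y_0\in L^2(\Omega),\qquad h_0,h_1\in H^{1/3}(I),\qquad h_2\in L^2(I),
$$
$$
f\in L^1(I,L^2(\Omega))+\partial_x\mathcal M(\bar\Omega,L^2(I))+\mathcal M(\bar\Omega,H^{-1/3}(I)).
$$
The bounds do not depend on $\gamma$, and the solution is Lipschitz continuous in $\gamma$. The second summand contains $L^2(I,H^{-1}(\Omega))$, so the restriction $\gamma>0$ of [4] is removed. It also contains the dipoles $u(t)\partial_x\delta_{x_0}$ with $u\in L^2(I)$, which [4] does not cover for any $\gamma$. The extra $\varepsilon$ of [9, 10] is not needed either. Our constants depend on $T$, $L$ and $\gamma_0$, and we do not claim that the growth exponents in our bounds are the best possible.

The proof rests on a smoothing estimate for large solutions. Suppose the boundary data vanish. Let $M\ge1$ bound the norm of $f$ and the energy of $y$, and let $K$ be the norm of $y$ in the sharp Kato smoothing space. The work done by $f$ is at most $C\|f\|K$, so the energy estimate closes if $K=o(M^2)$. Treating the nonlinearity as a source gives only $K\lesssim M^3$. We prove
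$$
K\lesssim M^{7/4}.
$$
The balance of mass shows that $\int_Iy^2\,dt$ cannot concentrate at the scale $M^{-1/2}$. We use this fact at the smaller scale $M^{-2/3}$, where the nonlinearity is a perturbation.

Several tools are borrowed. The weighted energy identity is Kato's [13], and was used on an interval by Rosier [18]. Sharp smoothing and its inhomogeneous form are due to Kenig, Ponce and Vega [14] on the line, and we derive our version by transforming in time, as in [2]. A weighted mass balance was used by Muñoz and Ponce [17] to prove local decay. Our lifting of the boundary data is a variant of the boundary potentials of [9], and we treat its logarithmic singularity in the spirit of [5]. Representing boundary data by point sources is an idea of [7, 12].

Section 2 introduces the function spaces. Section 3 contains the main theorem, its proof and a discussion of its sharpness. Sections 4 and 5 apply it to (1.2). Two linear results are proved in Appendix A.

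## 2. Source space and state space.

We fix $T,L,\gamma_0>0$ and take $\gamma\in[0,\gamma_0]$. Unless stated otherwise, $C$ and the constants implied by $\lesssim$ depend only on $T,L,\gamma_0$. The norm and inner product of $L^2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$.

Let $H^{-1/3}(I)$ be the dual of $H^{1/3}(I)$. We use the following facts [16, Chapter 1, Section 11]. The space $C_c^\infty(I)$ is dense in $H^{\pm1/3}(I)$, and extension by zero is bounded from $H^{\pm1/3}(I)$ to $H^{\pm1/3}(\mathbb R)$. Multiplication by the indicator function of an interval is bounded on $H^{1/3}(\mathbb R)$, uniformly in the interval.

For a separable Hilbert space $\mathcal H$, let $\mathcal M(\bar\Omega,\mathcal H)$ be the space of $\mathcal H$-valued Borel measures with the total variation norm. It is the dual of $C(\bar\Omega,\mathcal H)$ [11] and contains $L^1(\Omega,\mathcal H)$ isometrically. Each element can be written $dg=g'\,d|g|$ with $\|g'\|_{\mathcal H}=1$. Our source space is
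$$
\mathcal F=L^1(I,L^2(\Omega))\times\mathcal M(\bar\Omega,L^2(I))\times\mathcal M(\bar\Omega,H^{-1/3}(I)),
$$
with the sum of the three norms. We write its elements as $f=f_0+\partial_xg+q$ and let them act on $p\in C^\infty(\bar Q)$ by
$$
\langle f,p\rangle=\iint_Qf_0p-\langle g,p_x\rangle+\langle q,p\rangle .
$$
Since $L^2(Q)\hookrightarrow L^1(\Omega,L^2(I))$, every source in $L^2(I,H^{-1}(\Omega))=\partial_xL^2(Q)$ is of this form.

We approximate measures with values in $\mathcal H=L^2(I)$ or $H^{-1/3}(I)$ in two stages.

(a) Finite sums $\sum_ja_j(t)\mu_j$, with $a_j\in C_c^\infty(I)$ and scalar measures $\mu_j$, are norm dense. To see this, approximate $g'$ by simple functions with values in $C_c^\infty(I)$.

(b) Let $S_ng$ be obtained by pushing $g$ forward under the nearest point projection onto $[1/n,L-1/n]$ and then mollifying in $x$ at the scale $1/(2n)$. Then $S_n$ does not increase the norm, and $S_ng\rightharpoonup^*g$. Moreover $S_n$ maps the sums in (a) into $C_c^\infty(Q)$.

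We call $f\in\mathcal F$ *smooth* if its three components lie in $C_c^\infty(Q)$. By (a) and (b), for each $f\in\mathcal F$ there are smooth $f^n$ with
$$
\limsup_n\|f^n\|_{\mathcal F}\le\|f\|_{\mathcal F},\qquad\langle f^n,p\rangle\to\langle f,p\rangle\quad\text{for all }p\in C^\infty(\bar Q).\tag{2.1}
$$

Solutions are sought in $\mathcal B=C(\bar I,L^2(\Omega))\cap L^2(I,H^1(\Omega))$. They will belong to the smaller Banach space $\mathcal X$ with norm $\|y\|_{\mathcal X}=\|y\|_{C(\bar I,L^2)}+N(y)$, where
$$
N(y)=\operatorname*{ess\,sup}_{x\in\Omega}\Big(\|y(\cdot,x)\|_{H^{1/3}(I)}+\|y_x(\cdot,x)\|_{L^2(I)}\Big).
$$
Bounded subsets of $\mathcal X$ are bounded in $H^{1/3}(Q)$, and hence relatively compact in $L^2(Q)$. From $\|w\|_{L^\infty}^2\lesssim\|w\|\,\|w\|_{H^1}$ we obtain
$$
\|bw\|_{L^2(Q)}\lesssim\|b\|_{L^\infty(I,L^2)}\|w\|_{L^2(Q)}^{1/2}\|w\|_{L^2(I,H^1)}^{1/2}.\tag{2.2}
$$
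Since $H^1(\Omega)$ is an algebra, we also have $(bw)_x\in L^1(I,L^2(\Omega))$ for $b,w\in\mathcal B$.

## 3. Well-posedness of the state equation.

### 3.1. The linear equation.

Let $Aw=-w_{xxx}-w_x+\gamma w_{xx}$ on $\mathcal D(A)=\{w\in H^3(\Omega):w(0)=w(L)=w_x(L)=0\}$. It generates a contraction semigroup on $L^2(\Omega)$; see [18] and [4, Section 3.1]. Its adjoint $A^*$ is obtained from $A$ by the reflection $x\mapsto L-x$. Our test functions form the space
$$
\mathcal P=\{p\in C^\infty(\bar Q):\ p(\cdot,0)=p(\cdot,L)=p_x(\cdot,0)=0\}.
$$

**Definition 3.1.** *A function $y\in\mathcal B$ is a weak solution of the linear problem, that is, of (1.1) without the term $y\partial_xy$, if $y(\cdot,0)=h_0$, $y(\cdot,L)=h_1$, and for all $p\in\mathcal P$*
$$
(y(T),p(T))+\iint_Q\big(-yp_t+y_x(p+\gamma p_x+p_{xx})\big)=(y_0,p(0))+\langle f,p\rangle+\int_Ih_2\,p_x(\cdot,L).\tag{3.1}
$$

It suffices to check (3.1) for $p$ vanishing near $t=T$. Indeed, smooth cutoffs of width $1/n$ at $T$ converge to $1$ in $H^{1/3}(I)$.

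The last term in (3.1) is the action of the source $\partial_x(-h_2\delta_L)\in\mathcal F$. In all proofs we therefore include $h_2$ in $f$. An equation written with the operator $A$ is understood in the sense of Definition 3.1 with zero boundary data.

**Lemma 3.2.** *If $w\in L^2(I,H_0^1(\Omega))$ satisfies (3.1) with zero data for all $p\in\mathcal P$ vanishing near $t=T$, then $w=0$.*

*Proof.* Put $W(t)=\int_0^tw$. Test functions $\eta(t)\phi(x)$ give $(w(t),\phi)=(W(t),A^*\phi)$ for almost every $t$. This holds for a countable dense set of smooth $\phi\in\mathcal D(A^*)$, and hence for all $\phi\in\mathcal D(A^*)$. Thus $W(t)\in\mathcal D(A)$ and $W'=AW$ almost everywhere. Since $A$ is dissipative and $W(0)=0$, we get $W=0$. ∎

Let $w_0\in L^2(\Omega)$ and $G\in L^1(I,L^2(\Omega))$. The weak solution of $w_t-Aw=G$, $w(0)=w_0$, is then the mild solution. For $\varphi,\psi\in C^3(\bar\Omega)$ with $\psi(0)=\psi(L)=0$, it satisfies
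$$
\Big[\int_\Omega\varphi w^2\Big]_0^t+\varphi(0)\int_0^tw_x(\cdot,0)^2+\int_0^t\!\!\int_\Omega(3\varphi'+2\gamma\varphi)w_x^2=\int_0^t\!\!\int_\Omega\Big((\varphi'+\gamma\varphi''+\varphi''')w^2+2\varphi Gw\Big),\tag{3.2}
$$
$$
\Big[\int_\Omega\psi w\Big]_0^T+\psi'(0)\int_Iw_x(\cdot,0)=\iint_Q\Big((\psi'+\gamma\psi''+\psi''')w+\psi G\Big).\tag{3.3}
$$
For classical solutions these identities follow by integration by parts. By (3.2) with $\varphi=1$ and $\varphi=x$, classical solutions with convergent data converge in $\mathcal B$, and their traces $w_x(\cdot,0)$ converge in $L^2(I)$. This defines the trace and gives (3.1)–(3.3) for mild solutions.

The next estimate contains a damping parameter $R$. We will need its constant to be independent of $R$.

**Proposition 3.3.** *There is $R_0=R_0(L,\gamma_0)\ge1$ with the following property. For $R\ge R_0$, $w_0\in L^2(\Omega)$, $f\in\mathcal F$ and $r\in L^1(\Omega,L^2(I))$, the problem*
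$$
w_t-Aw+R^3w=f+r,\qquad w(0)=w_0,
$$
*has a unique weak solution, and*
$$
\|w\|_{\mathcal X}+R\|w\|_{L^\infty(\Omega,L^2(I))}\lesssim\|w_0\|+\|f\|_{\mathcal F}+R^{-1}\|r\|_{L^1(\Omega,L^2(I))}.\tag{3.4}
$$

*Proof.* See Appendix A.1. ∎

**Corollary 3.4.** *Let $\|b\|_{L^\infty(I,L^2)}\le B$, $w_0\in L^2(\Omega)$ and $f\in\mathcal F$. Then $w_t-Aw+(bw)_x=f$, $w(0)=w_0$, has a unique weak solution, and*
$$
\|w\|_{\mathcal X}\le c(B,T,L,\gamma_0)\big(\|w_0\|+\|f\|_{\mathcal F}\big).
$$

*Proof.* The function $\tilde w=e^{-R^3t}w$ has to solve the damped problem with source $e^{-R^3t}f-(b\tilde w)_x$. By (2.2) and Proposition 3.3, every solution in $\mathcal B$ lies in $\mathcal X$. Let $\|\cdot\|_R$ be the norm on the left of (3.4). By (2.2),
$$
\|(b\tilde w)_x\|_{\mathcal F}\lesssim BR^{-1/2}\|\tilde w\|_R .
$$
The contraction principle therefore applies with $R=C(1+B)^2$. ∎

For $b=0$ we denote this solution by $\mathcal L(f,w_0)$. To treat the Dirichlet data, we set
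$$
D=\|h_0\|_{H^{1/3}(I)}+\|h_1\|_{H^{1/3}(I)},\qquad d(x)=\min(x,L-x),\qquad\omega(x)=\Big(\log\frac L{d(x)}\Big)^{1/2}.
$$

**Lemma 3.5.** *There are $z\in\mathcal X$ and $f_z\in\mathcal F$, both linear in $(h_0,h_1)$, such that $z$ is a weak solution of the linear problem with initial value $z(0)$, boundary data $(h_0,h_1,0)$ and source $f_z$. The function $z$ does not depend on $\gamma$. For some $a\in L^2(I)$,*
$$
|z_x(t,x)|\le a(t)\,\omega(x),\qquad\|z\|_{\mathcal X}+\|f_z\|_{\mathcal F}+\|a\|_{L^2(I)}\lesssim D.
$$

*Proof.* See Appendix A.2. ∎

### 3.2. A priori estimate for the nonlinear equation.

**Definition 3.6.** *A function $y\in\mathcal B$ is a weak solution of (1.1) if it is a weak solution of the linear problem with source $f-\partial_x(y^2/2)$.*

For zero boundary data and $f\in L^2(I,H^{-1}(\Omega))$, this is the notion of [4, Definition 3.5]. Indeed, the two linear solution operators are continuous and agree on smooth data.

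With $y=z+v$, problem (1.1) becomes
$$
v_t-Av+\Phi_x=\tilde f,\qquad v(0)=v_0,\qquad\Phi=\tfrac12v^2+zv.\tag{3.5}
$$
Here $v_0=y_0-z(0)$ and $\tilde f=f-f_z-\partial_x(z^2/2)\in\mathcal F$. The following proposition is the main step of the paper.

**Proposition 3.7.** *Let $z$ be as in Lemma 3.5, let $v_0\in L^2(\Omega)$, and let $\tilde f=f_0+\partial_xg+q$ be any smooth source. Put $F=\|\tilde f\|_{\mathcal F}$. Every weak solution $v\in\mathcal B$ of (3.5) satisfies*
$$
\|v\|_{C(\bar I,L^2)}\lesssim\rho,\qquad N(v)\lesssim\rho^{7/4},\qquad\text{where }\ \rho=e^{CD^2}\big(1+\|v_0\|+F^4\big).
$$

*Proof.* Since $G=\tilde f-\Phi_x\in L^1(I,L^2(\Omega))$, the function $v$ belongs to $\mathcal X$ and satisfies (3.2) and (3.3). In (3.2) we use
$$
-2\int_\Omega\varphi v\,\Phi_x=\int_\Omega\varphi'\big(\tfrac23v+z\big)v^2-\int_\Omega\varphi z_xv^2.\tag{3.6}
$$
Define
$$
M=R_0^{3/2}+L^{-2}+F+D+\|v\|_{C(\bar I,L^2)}+\|v_x(\cdot,0)\|_{L^2(I)},
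$$
$$
K=M^{7/4}+N(v),\qquad U^2=M^{7/4}K,\qquad s=M^{-1/2},\qquad\ell=M^{-2/3}.
$$
Then $1\le M\le M^{7/4}\le U\le K<\infty$. Moreover $\ell\le s\le\min(1,L)$ and $1/\ell\ge R_0$.

Fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. For $x_0\in\bar\Omega$ and $\varepsilon>0$, put $\chi_\varepsilon(x)=\chi((x-x_0)/\varepsilon)$. All estimates below are uniform in $x_0$.

*Step 1. The mass balance at the scale $s$.* Let $\Lambda$ be the supremum of $\iint_{I\times J}v^2$ over all intervals $J\subset\Omega$ of length at most $s$. We claim that
$$
\Lambda\lesssim M^{3/2}.\tag{3.7}
$$
Let $\bar\chi$ be the mean of $\chi_s$ over $\Omega$, so that $0\le\bar\chi\lesssim s$. The function $\psi(x)=\int_0^x(\chi_s-\bar\chi)$ vanishes at $0$ and $L$. Identity (3.3) gives
$$
\frac12\iint_Q\chi_sv^2=\bar\chi\iint_Q\Phi-\iint_Q\chi_szv-\iint_Q(\psi'+\gamma\psi''+\psi''')v+\Big[\int_\Omega\psi v\Big]_0^T+\psi'(0)\int_Iv_x(\cdot,0)-\langle\tilde f,\psi\rangle .
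$$
The first term on the right is $O(sM^2)$. The second is $O(s^{1/2}M\Lambda^{1/2})$, because $N(z)\lesssim M$. The third is $O(M+s^{-3/2}\Lambda^{1/2})$. The last three are $O(M)$, because $|\psi|+|\psi'|\lesssim1$. Taking the supremum over $x_0$, we find $\Lambda\lesssim M^{3/2}+M^{3/4}\Lambda^{1/2}$. This proves (3.7).

*Step 2. The nonlinear terms at the scale $\ell$.* Let $J=(x_0-2\ell,x_0+2\ell)\cap\Omega$, so that $\ell\le|J|\le4\ell$. By (3.7) and the definition of $K$,
$$
\|v\|_{L^2(I\times J)}^2\lesssim M^{3/2}=\ell^3M^{7/2},\qquad\|v_x\|^2_{L^2(I\times J)}\lesssim\ell K^2.
$$
We integrate the inequality $\|v\|^2_{L^\infty(J)}\le|J|^{-1}\|v\|_{L^2(J)}^2+2\|v\|_{L^2(J)}\|v_x\|_{L^2(J)}$ in time and obtain
$$
\|v\|_{L^2(I,L^\infty(J))}\lesssim\ell U.\tag{3.8}
$$
Since $\|v(t)\|+\|z(t)\|\lesssim M=\ell^{-3/2}$, it follows that
$$
\iint_{I\times J}(|v|+|z|)v^2\lesssim\ell^{1/2}M\,\ell^2U^2=\ell U^2,\qquad\|\Phi\|_{L^1(J,L^2(I))}\lesssim\ell^{1/2}M\,\ell U=U.\tag{3.9}
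$$
Furthermore, (2.2) and $M^{3/4}\le K^{1/2}$ give
$$
\iint_Q|z_x|v^2\le\|z_x\|_{L^2(Q)}\|v^2\|_{L^2(Q)}\lesssim M^{5/2}K^{1/2}\le U^2.\tag{3.10}
$$

*Step 3. Averages of $v_x^2$.* We use (3.2) with $t=T$ and $\varphi(x)=\ell^{-1}\int_0^x\chi_\ell$. This weight satisfies $0\le\varphi\le4$ and $|\varphi^{(j)}|\lesssim\ell^{-j}\mathbf 1_J$ for $j=1,2,3$. By (3.8), the source contributes
$$
\Big|\iint_Q\varphi\tilde fv\Big|=\Big|\iint_Q\big(\varphi f_0v-g(\varphi v_x+\varphi'v)+\varphi qv\big)\Big|\lesssim F(K+U)\lesssim U^2.
$$
The initial value contributes $O(M^2)$. The term with $\varphi'+\gamma\varphi''+\varphi'''$ is $O(\ell^{-3}M^{3/2})=O(U^2)$. The terms in (3.6) contribute $O(U^2)$ by (3.9) and (3.10). Hence $\iint_Q\chi_\ell v_x^2\lesssim\ell U^2$. Applying this at the midpoints of the two halves of $J$, we get
$$
\|v_x\|_{L^1(J,L^2(I))}\lesssim\ell^{1/2}\|v_x\|_{L^2(I\times J)}\lesssim\ell U.\tag{3.11}
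$$

*Step 4. From averages to pointwise bounds.* Put $w=\chi_\ell v$ and $R=1/\ell$. Multiplication by $\chi_\ell$ preserves $\mathcal D(A)$, also when $J$ reaches the boundary. By the Leibniz rule, $w$ is the weak solution of $w_t-Aw+R^3w=f^\sharp+r$ with
$$
f^\sharp=\chi_\ell f_0+\partial_x\big(\chi_\ell(g-\Phi)+3\chi_\ell'v_x\big)+\chi_\ell q,
$$
$$
r=\chi_\ell'(\Phi-g)-2\gamma\chi_\ell'v_x+\big(R^3\chi_\ell+\chi_\ell'-\gamma\chi_\ell''+\chi_\ell'''\big)v.
$$
By (3.8) we have $\|v\|_{L^1(J,L^2(I))}\lesssim\ell^2U$. Together with (3.9) and (3.11), this gives
$$
\|w(0)\|+\|f^\sharp\|_{\mathcal F}+\ell\,\|r\|_{L^1(\Omega,L^2(I))}\lesssim U.
$$
Proposition 3.3 yields $N(w)\lesssim U$. Now $w=v$ for $|x-x_0|<\ell$, and $x_0$ is arbitrary, so $N(v)\lesssim U$. Thus $K\lesssim(M^{7/4}K)^{1/2}$, that is,
$$
K\lesssim M^{7/4}.\tag{3.12}
$$

*Step 5. The boundary layer.* We claim that
$$
\iint_{I\times\{d<\delta\}}v^2\lesssim\delta^{1/2}M^2\qquad\text{for }0<\delta\le L/2.
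$$
By (3.7), the left side is $O(M^{3/2}+\delta M^2)$. This suffices if $\delta\ge1/M$. If $\delta<1/M$, we use $\|v(\cdot,x)\|_{L^2(I)}\le d(x)K$ and (3.12). They give the bound $O(\delta^3M^{7/2})$, which also suffices.

Summing over the dyadic layers $2^{-j-1}\delta\le d<2^{-j}\delta$, we obtain
$$
\iint_{I\times\{d<\delta\}}\omega^2v^2\lesssim\delta^{1/2}\log(L/\delta)\,M^2\lesssim\delta^{1/3}M^2 .
$$
Lemma 3.5 and the Cauchy-Schwarz inequality then give
$$
\iint_{I\times\{d<\delta\}}|z_x|v^2\le\|av\|_{L^2(Q)}\|\omega v\|_{L^2(I\times\{d<\delta\})}\lesssim D\,\delta^{1/6}M^2.\tag{3.13}
$$

*Step 6. The energy balance.* Let $\beta\ge1$ and $\delta=Le^{-\beta^2}$, so that $\omega\le\beta$ where $d\ge\delta$. Put
$$
\mathcal E(t)=\|v(t)\|^2+\int_0^tv_x(\cdot,0)^2.
$$
Multiplication by $\mathbf 1_{(0,t)}$ is uniformly bounded on $H^{1/3}(I)$, so $|\int_0^t\int_\Omega\tilde fv|\lesssim FK$. We use (3.2) with $\varphi=1$, together with (3.6), (3.12) and (3.13). This gives
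$$
\mathcal E(t)\le\|v_0\|^2+CFM^{7/4}+CDe^{-\beta^2/6}M^2+\beta\int_0^ta\,\mathcal E .
$$
We have $\|a\|_{L^1(I)}\le C_1D$ for a constant $C_1$. Gronwall's inequality and the definition of $M$ imply
$$
M^2\lesssim(1+F+D)^2+e^{C_1D\beta}\Big(\|v_0\|^2+FM^{7/4}+De^{-\beta^2/6}M^2\Big),
$$
with a constant independent of $\beta$. Choose $\beta=C_2(1+D)$ with $C_2\ge\max(1,12C_1)$. Then
$$
De^{C_1D\beta-\beta^2/6}\le C_2^{-1}\beta e^{-\beta^2/12}\lesssim C_2^{-1}.
$$
For large $C_2$ the last term can therefore be absorbed, and
$$
M^2\lesssim e^{CD^2}\big(1+F^2+\|v_0\|^2+FM^{7/4}\big).
$$
Young's inequality gives $M\lesssim\rho$. The bound on $N(v)$ follows from (3.12). ∎

### 3.3. Global well-posedness.

The space of data is
$$
\mathcal Z=L^2(\Omega)\times\mathcal F\times H^{1/3}(I)\times H^{1/3}(I)\times L^2(I).
$$

**Theorem 3.8.** *Let $T,L,\gamma_0>0$ and $\gamma\in[0,\gamma_0]$. For every $(y_0,f,h_0,h_1,h_2)\in\mathcal Z$, problem (1.1) has exactly one weak solution $y\in\mathcal B$. It belongs to $\mathcal X$ and has the following properties.*

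*(i) With $D=\|h_0\|_{H^{1/3}(I)}+\|h_1\|_{H^{1/3}(I)}$ and $C=C(T,L,\gamma_0)$,*
$$
\|y\|_{C(\bar I,L^2)}\le C\rho,\qquad\|y\|_{\mathcal X}\le C\rho^{7/4},\qquad\rho=e^{CD^2}\Big(1+\|y_0\|+\|f\|_{\mathcal F}^4+\|h_2\|_{L^2(I)}^4\Big).
$$

*(ii) The map from $(\gamma,y_0,f,h_0,h_1,h_2)$ to $y\in\mathcal X$ is Lipschitz continuous on bounded subsets of $[0,\gamma_0]\times\mathcal Z$. In particular, the inviscid limit holds in $\mathcal X$ at the rate $O(\gamma)$. For fixed $\gamma$, the map is real analytic on $\mathcal Z$.*

*(iii) Let $f^n$ be bounded in $\mathcal F$ with $\langle f^n,p\rangle\to\langle f,p\rangle$ for all $p\in\mathcal P$, and keep $\gamma$ and the other data fixed. Then the solutions satisfy $y^n\to y$ in $L^2(Q)$ and $y^n(T)\rightharpoonup y(T)$ in $L^2(\Omega)$.*

*Proof. Smooth sources.* Let $\tilde f$ be smooth. Keep $z$ fixed and consider (3.5) with data $(\theta\tilde f,\theta v_0)$ for $\theta\in[0,1]$. For $\theta=0$ the zero function is a solution.

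Suppose that $v^\theta$ is a solution for some $\theta$. Then $v^\theta+w$ is a solution for $\theta+\varepsilon$ if
$$
w_t-Aw+(bw)_x=\varepsilon\tilde f-\partial_x(w^2/2),\qquad w(0)=\varepsilon v_0,\qquad b=z+v^\theta .
$$
Proposition 3.7 bounds $\|b\|_{L^\infty(I,L^2)}$ independently of $\theta$. By Corollary 3.4 and (2.2), this problem is solved by contraction in a small ball of $\mathcal X$ for all $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ does not depend on $\theta$. Finitely many steps lead to $\theta=1$.

*General sources.* Approximate $\tilde f$ as in (2.1). By Proposition 3.7, the corresponding solutions $v^n$ are bounded in $\mathcal X$. A subsequence converges to some $v$, strongly in $L^2(Q)$ and weakly-$*$ in $L^\infty(I,L^2)\cap L^2(I,H_0^1)$. The fluxes converge in $L^1(Q)$ to $\Phi=v^2/2+zv$, and $\Phi\in L^2(Q)$ by (2.2).

We pass to the limit in (3.1) for $p$ vanishing near $T$. Lemma 3.2 then shows that $v=\mathcal L(\tilde f-\Phi_x,v_0)\in\mathcal X$. Hence $y=z+v$ is a weak solution. The bounds in (i) follow by weak lower semicontinuity, since powers of $D$ are absorbed by the factor $e^{CD^2}$.

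*Uniqueness and (ii).* Let $y,\check y\in\mathcal B$ be weak solutions for two viscosities and two sets of data. Put $b=(y+\check y)/2$ and $\zeta=z-\check z$. The function $w=y-\check y-\zeta$ solves
$$
w_t-Aw+(bw)_x=f-\check f-f_\zeta-(b\zeta)_x+(\gamma-\check\gamma)\,\partial_x(\check y_x),
$$
with $w(0)=y_0-\check y_0-\zeta(0)$. Here $A$ and $f_\zeta$ are formed with $\gamma$. The last term has norm $O(|\gamma-\check\gamma|\,\|\check y\|_{\mathcal B})$ in $\mathcal F$. Corollary 3.4 gives uniqueness and, in view of (i), the Lipschitz estimate.

The expression $v-\mathcal L(\tilde f-\Phi_x,v_0)$ is a continuous $\mathcal X$-valued polynomial in $v\in\mathcal X$ and the data. Its derivative in $v$ is the map $w\mapsto w+\mathcal L((yw)_x,0)$. This map is an isomorphism of $\mathcal X$: the equation $w+\mathcal L((yw)_x,0)=e$ is the problem of Corollary 3.4 for $w-e$, with source $-(ye)_x$. The analytic implicit function theorem completes the proof of (ii).

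*Proof of (iii).* By (i), the sequence $y^n$ is bounded in $\mathcal X$. The compactness argument above and uniqueness show that $y^n\to y$ strongly in $L^2(Q)$ and weakly in $L^2(I,H^1)$. Identity (3.1) then gives $(y^n(T),p(T))\to(y(T),p(T))$ for all $p\in\mathcal P$. The functions $p(T)$ are dense in $L^2(\Omega)$, so $y^n(T)\rightharpoonup y(T)$. ∎

For the sources considered in [4], the exponents can be lowered and the upper bound on $\gamma$ can be dropped.

**Corollary 3.9.** *Let $\gamma\ge0$, $y_0\in L^2(\Omega)$, $f\in L^2(I,H^{-1}(\Omega))$ and $h_0=h_1=h_2=0$. Put $F=\|f\|_{L^2(I,H^{-1})}$ and $\rho=\|y_0\|+F+F^3$. Then*
$$
\|y\|_{C(\bar I,L^2)}\le C(T,L)\,\rho,\qquad\|y_x\|_{L^2(Q)}\le C(T,L)\,\big(\rho+\rho^{5/3}\big).
$$

*Proof.* By Theorem 3.8(ii) we may assume that $f$ is smooth. Write $M$ and $K$ for the two norms on the left. We use (3.2) and (3.6) with $\varphi=1$ and $\varphi=x$, and discard the nonnegative terms containing $\gamma$. Since $\int_\Omega|y|^3\le\|y\|^{5/2}\|y_x\|^{1/2}$, we get
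$$
M^2\le\|y_0\|^2+CFK,\qquad K^2\le C\big(M^2+M^{5/2}K^{1/2}+FK\big),
$$
with $C=C(T,L)$. The second inequality gives $K\le C(F+M+M^{5/3})$. We insert this into the first and apply Young's inequality. ∎

### 3.4. Sharpness.

For $k\in\{0,1\}$, Theorem 3.8 covers the point sources $u(t)\partial_x^k\delta_{x_0}$ with $u\in H^{(k-1)/3}(I)$. Neither exponent can be lowered, even for positive viscosity.

**Proposition 3.10.** *Let $\gamma\ge0$, $x_0\in\Omega$, $k\in\{0,1\}$ and $u\in\mathcal D'(I)$. Suppose that $y\in\mathcal B$ satisfies the differential equation in (1.1) in $\mathcal D'(Q)$ with $f=u(t)\partial_x^k\delta_{x_0}$. Then $u\in H^{(k-1)/3}_{\rm loc}(I)$.*

*Proof.* Take $\eta\in C_c^\infty(I)$, and take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $x_0$. Since $y$, $y_x$ and $y^2$ belong to $L^2(Q)$, the function $w=\eta\zeta y$ satisfies
$$
w_t+w_{xxx}=\eta u\,\partial_x^k\delta_{x_0}+G_0+\partial_xG_1\quad\text{in }\mathbb R^2,
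$$
with compactly supported $G_0,G_1\in L^2(\mathbb R^2)$. All Fourier transforms in this identity are continuous, and that of the left side vanishes on the curve $\tau=\xi^3$. Therefore
$$
|\tau|^{k/3}|\widehat{\eta u}(\tau)|\lesssim\sup_\xi|\hat G_0(\tau,\xi)|+|\tau|^{1/3}\sup_\xi|\hat G_1(\tau,\xi)|.
$$
Both suprema are square integrable in $\tau$, by the Cauchy-Schwarz inequality in $x$ and Plancherel's theorem in $t$. Hence $\eta u\in H^{(k-1)/3}(\mathbb R)$. ∎

**Remark 3.11.** The bound for $\|y\|_{\mathcal B}$ in [4, Theorem 3.9] is linear in the data. No such bound is uniform in $\gamma$, as stationary cnoidal waves show (compare [8]). For $m>0$, let $Y$ solve
$$
Y''+Y+\tfrac12Y^2=\tfrac16m(m+3),\qquad Y(0)=Y'(0)=0.
$$
Then $3Y'^2=Y(m-Y)(Y+m+3)$, so $Y$ is periodic with period
$$
2\sqrt3\int_0^1\big(\theta(1-\theta)(m\theta+m+3)\big)^{-1/2}\,d\theta .
$$
The period is continuous in $m$ and tends to $0$ as $m\to\infty$. For every large integer $n$ we can thus make it equal to $L/n$. Then $Y$ is a stationary solution of (1.1) with $\gamma=0$, zero source and zero boundary data. Poincaré's inequality on each period gives $\|Y'\|\ge(\pi n/L)\|Y\|$. By Theorem 3.8(ii), the best constant in $\|y\|_{\mathcal B}\le c\|y_0\|$ tends to infinity as $\gamma\to0$.

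## 4. Well-posedness of the optimization problem.

From now on the boundary data vanish, and $y_0\in L^2(\Omega)$ is arbitrary. Let $\Omega_c\subset\bar\Omega$ be compact and $\Omega_o\subset\Omega$ measurable. Let $y_Q\in L^2(I\times\Omega_o)$, $y_T\in L^2(\Omega_o)$, $\alpha>0$ and $k\in\{0,1\}$.

For $u\in\mathcal M(\Omega_c,L^2(I))$, we denote by $j_\gamma(u)$ the value of (1.2) at the solution with source $\partial_x^ku$. For $k=0$, mass on $\partial\Omega$ does not act on the state. The relatively closed control sets of [4] are therefore covered by taking their closures.

**Proposition 4.1.** *For each $\gamma\in[0,\gamma_0]$, the functional $j_\gamma$ attains its minimum on $\mathcal M(\Omega_c,L^2(I))$. The minimal value is Lipschitz continuous in $\gamma$. If $\gamma_n\to0$ and $u_n$ minimizes $j_{\gamma_n}$, then a subsequence of $(u_n)$ converges weakly-$*$ to a minimizer of $j_0$.*

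*Proof.* By Theorem 3.8(i), $j_\gamma(0)$ is bounded uniformly in $\gamma$. Hence all controls with $j_\gamma(u)\le j_\gamma(0)$ lie in one fixed ball, which is weakly-$*$ sequentially compact. By Theorem 3.8(iii), $j_\gamma$ is weakly-$*$ sequentially lower semicontinuous on this ball. Every minimizing sequence thus has a subsequence converging to a minimizer.

By Theorem 3.8(ii), we have $|j_\gamma-j_{\check\gamma}|\le c|\gamma-\check\gamma|$ on the ball, with $c$ depending on the data. This proves the Lipschitz continuity of the minimal value. It also gives $j_0(u_n)\le\min j_0+2c\gamma_n$, so $(u_n)$ is a minimizing sequence for $j_0$. ∎

## 5. First order optimality conditions.

Let $\bar u$ minimize $j_\gamma$, and let $\bar y$ be its state. The adjoint problem is
$$
-p_t-A^*p=\bar yp_x+\mathbf 1_{\Omega_o}(\bar y-y_Q),\qquad p(T)=\mathbf 1_{\Omega_o}(\bar y(T)-y_T).
$$
It has a unique mild solution $p\in\mathcal B$ for every $\gamma\ge0$ [4, Proposition A.4]. The argument below follows [4, 15]. In contrast to [4, Proposition 6.7], no multiplier for a norm constraint appears at $\gamma=0$.

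**Proposition 5.1.** *The functions $p$ and $p_x$ belong to $C(\bar\Omega,L^2(I))$, and $\|\partial_x^kp(\cdot,x)\|_{L^2(I)}\le\alpha$ on $\Omega_c$. Moreover,*
$$
\operatorname{supp}\bar u\subset\{x\in\Omega_c:\|\partial_x^kp(\cdot,x)\|_{L^2(I)}=\alpha\},\qquad\bar u'(x)=\frac{(-1)^{k+1}}{\alpha}\,\partial_x^kp(\cdot,x)\quad|\bar u|\text{-a.e.}
$$

*Proof.* The right side of the adjoint equation lies in $L^1(I,L^2(\Omega))$. By Corollary 3.4 and the reflection $(t,x)\mapsto(T-t,L-x)$, the function $p$ is the limit in $\mathcal X$ of classical solutions $p_n\in C(\bar I,\mathcal D(A^*))\cap C^1(\bar I,L^2(\Omega))$ with regularized data. This gives the stated continuity.

By Theorem 3.8(ii), the state is differentiable in the control. Its derivative $w$ in the direction $u$ solves $w_t-Aw+(\bar yw)_x=\partial_x^ku$ with $w(0)=0$. By density we may test this equation with $p_n$. In the limit, the terms $\iint_Q\bar ywp_x$ cancel, and
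$$
\iint_{I\times\Omega_o}(\bar y-y_Q)w+\int_{\Omega_o}(\bar y(T)-y_T)\,w(T)=(-1)^k\langle u,\partial_x^kp\rangle .
$$
The left side is the derivative of the tracking term in (1.2).

Put $\Pi=(-1)^{k+1}\partial_x^kp$. Optimality of $\bar u$ and convexity of the norm give
$$
\langle u-\bar u,\Pi\rangle+\alpha\|\bar u\|_{\mathcal M}\le\alpha\|u\|_{\mathcal M}\qquad\text{for all }u.
$$
Hence $\|\Pi\|_{C(\Omega_c,L^2(I))}\le\alpha$ and $\int(\bar u',\Pi)_{L^2(I)}\,d|\bar u|=\alpha\|\bar u\|_{\mathcal M}$. Equality in the Cauchy-Schwarz inequality forces $\Pi=\alpha\bar u'$ almost everywhere with respect to $|\bar u|$. The inclusion of the support follows from the continuity of $\Pi$. ∎

## Appendix A. Linear estimates and lifting of the boundary data.

### A.1. Proof of Proposition 3.3.

Uniqueness follows from Lemma 3.2, applied to $e^{R^3t}w$.

*Step 1. The resolvent.* Let $\operatorname{Re}\sigma>0$ and $\kappa=|\sigma|^{1/3}\ge R_0$, with $R_0$ large. For $G_0,G_1\in C_c^\infty(\Omega)$, let $W=(\sigma-A)^{-1}(G_1'+G_0)$. We show that
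$$
\kappa\|W\|_{L^\infty}+\|W'\|_{L^\infty}\lesssim m:=\|G_1\|_{L^1}+\kappa^{-1}\|G_0\|_{L^1}.\tag{A.1}
$$

The characteristic polynomial is $P(\lambda)=\lambda^3-\gamma\lambda^2+\lambda+\sigma$. By Rouché's theorem its roots are
$$
\lambda_j=-\sigma^{1/3}e^{2\pi ij/3}+O(1),\qquad j=0,1,2,
$$
uniformly in $\gamma\in[0,\gamma_0]$, where $|\arg\sigma^{1/3}|<\pi/6$. For large $R_0$ we thus have $\operatorname{Re}\lambda_0\le-\kappa/2$, $|\lambda_j|\le2\kappa$, and $|\lambda_i-\lambda_j|\ge\kappa$ for $i\ne j$.

No root is purely imaginary, because $\operatorname{Re}P(i\xi)=\gamma\xi^2+\operatorname{Re}\sigma>0$ for real $\xi$. The roots $\lambda_1,\lambda_2$ have positive real parts when $\sigma$ is real. By connectedness, the same holds for all $\sigma$ under consideration.

A fundamental solution of $P(\partial_x)$ is
$$
E(x)=\frac{e^{\lambda_0x}}{P'(\lambda_0)}\quad(x>0),\qquad E(x)=-\sum_{j=1,2}\frac{e^{\lambda_jx}}{P'(\lambda_j)}\quad(x<0).
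$$
It lies in $W^{2,\infty}(\mathbb R)$, and $|E^{(j)}|\lesssim\kappa^{j-2}$ for $j=0,1,2$. Hence $W_1=E'*G_1+E*G_0$ satisfies (A.1). We have
$$
W-W_1=c_0e^{\lambda_0x}+c_1e^{\lambda_1(x-L)}+c_2e^{\lambda_2(x-L)},
$$
and the three exponentials are bounded by $1$ on $\Omega$. The two boundary conditions at $L$ and the one at $0$ give, respectively,
$$
|c_1|+|c_2|\lesssim m/\kappa+e^{-\kappa L/2}|c_0|,\qquad|c_0|\lesssim m/\kappa+|c_1|+|c_2|.
$$
For large $R_0$, all $c_j$ are therefore $O(m/\kappa)$. This proves (A.1).

*Step 2. Smooth $g$ and $q$.* For functions of $t\in\mathbb R$, we define the mutually dual norms
$$
|h|_\pm=\big\|\,|R^3+i\tau|^{\pm1/3}\hat h\,\big\|_{L^2(\mathbb R)}.
$$
Uniformly in $R\ge1$, they satisfy
$$
|h|_+\simeq\|h\|_{H^{1/3}}+R\|h\|_{L^2},\qquad|h|_-\le\min\big(\|h\|_{H^{-1/3}},\,R^{-1}\|h\|_{L^2}\big).\tag{A.2}
$$
We also set
$$
N_+(w)=\operatorname*{ess\,sup}_{x\in\Omega}\big(|w|_++\|w_x\|_{L^2(\mathbb R)}\big),\qquad N_-(g,q)=\int_\Omega\big(\|g\|_{L^2(\mathbb R)}+|q|_-\big)\,dx .
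$$
For $g,q\in C_c^\infty(\mathbb R\times\Omega)$, let
$$
w(t)=\int_{-\infty}^te^{(t-t')(A-R^3)}(g_x+q)(t')\,dt'.
$$
This is a classical solution, and it decays exponentially in $\mathcal D(A)$. We take the Fourier transform in $t$ and apply (A.1) with $\sigma=R^3+i\tau$. Minkowski's inequality gives $N_+(w)\lesssim N_-(g,q)$.

By (A.2), indicator functions of half-lines are uniformly bounded multipliers for $|\cdot|_+$. Since $A$ is dissipative,
$$
\|w(t)\|^2\le2\int_{-\infty}^t\!\int_\Omega(qw-gw_x)\lesssim N_-(g,q)\,N_+(w).
$$
Altogether,
$$
\sup_t\|w(t)\|+N_+(w)\lesssim N_-(g,q).\tag{A.3}
$$

*Step 3. The data $w_0$ and $f_0$.* Extend $f_0$ by zero for $t>T$. Let $w$ be the mild solution of the damped problem on $(0,\infty)$ with data $(w_0,f_0)$, extended by zero for $t<0$. Then $\|w(t)\|\le\|w_0\|+\|f_0\|_{L^1(I,L^2)}$. For $g,q$ as in Step 2, put
$$
p(t)=\int_t^\infty e^{(t'-t)(A^*-R^3)}(g_x+q)(t')\,dt'.
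$$
The reflection $(t,x)\mapsto(-t,L-x)$ shows that $p$ satisfies (A.3). By Fubini's theorem,
$$
\Big|\iint_{\mathbb R\times\Omega}w\,(g_x+q)\Big|=\Big|(w_0,p(0))+\iint_Qf_0p\Big|\lesssim\big(\|w_0\|+\|f_0\|_{L^1(I,L^2)}\big)N_-(g,q).
$$
The dual of $L^1(\Omega,\mathcal H)$ is $L^\infty(\Omega,\mathcal H^*)$. Hence $N_+(w)\lesssim\|w_0\|+\|f_0\|_{L^1(I,L^2)}$.

*Step 4. Measures.* We apply Step 2 with $q+r$ in place of $q$. Together with Step 3 and (A.2), this proves (3.4) whenever $g,q,r\in C_c^\infty(Q)$.

Next, let $g$ and $q$ be finite sums as in Section 2(a), and let the other data vanish. Denote by $w_n$ the solution for $S_ng$ and $S_nq$. It satisfies (3.4) uniformly in $n$. Its time derivative is the solution for $S_n\partial_tg$ and $S_n\partial_tq$, so $\partial_tw_n$ is bounded in $L^\infty(I,L^2(\Omega))$. A weak-$*$ limit of $w_n$ therefore lies in $C(\bar I,L^2(\Omega))$. It is a weak solution and satisfies (3.4).

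The general case follows from linearity, the norm density of these data and the completeness of $\mathcal X$. ∎

### A.2. Proof of Lemma 3.5.

Extend $h_0$ and $h_1$ by zero. Put $\mu(\tau)=|\tau|^{1/3}e^{i\pi\operatorname{sgn}(\tau)/6}$, so that $\mu^3=i\tau$ and $\operatorname{Re}\mu=\frac{\sqrt3}2|\tau|^{1/3}$. We define $z_0$ and $z_1$ through their Fourier transforms in time,
$$
\hat z_0(\tau,x)=\hat h_0(\tau)e^{-\mu x},\qquad\hat z_1(\tau,x)=\hat h_1(\tau)e^{-\bar\mu(L-x)}.
$$
Both functions are real and solve $\partial_tz_j+\partial_x^3z_j=0$. Plancherel's theorem and the bound $\int_0^\infty x|\mu|^4e^{-2x\operatorname{Re}\mu}\,dx\lesssim|\tau|^{2/3}$ give
$$
N(z_j)+\|d^{1/2}\partial_x^2z_j\|_{L^2(Q)}\lesssim D.\tag{A.4}
$$
The substitution $\tau=\xi^3$ gives
$$
|z_0(t,x)|\lesssim\int_0^\infty e^{-\sqrt3\,\xi x/2}\,\xi^2|\hat h_0(\xi^3)|\,d\xi .
$$
The Laplace transform is bounded on $L^2(0,\infty)$, and $\int_0^\infty\xi^4|\hat h_0(\xi^3)|^2\,d\xi\lesssim D^2$. Hence $\|z_0(t)\|\lesssim D$. Since translations are continuous in $H^{1/3}(\mathbb R)$, we get $z_0\in C(\bar I,L^2(\Omega))$. The same argument applies to $z_1$.

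Take $\zeta\in C^\infty(\bar\Omega)$ equal to $1$ near $0$ and to $0$ near $L$, and set $z=\zeta z_0+(1-\zeta)z_1$. Then $z$ has the required traces and satisfies (A.4), and $\|z\|_{\mathcal X}\lesssim D$.

The derivatives of $\zeta$ vanish near $\partial\Omega$. By (A.4), $z_t+z_{xxx}$ therefore has norm $O(D)$ in $L^2(Q)$. By Plancherel's theorem, $z_x(\cdot,L)$ has norm $O(D)$ in $L^2(I)$. Thus
$$
f_z=(z_t+z_{xxx}+z_x)+\partial_x\big(-\gamma z_x-z_x(\cdot,L)\delta_L\big)
$$
satisfies $\|f_z\|_{\mathcal F}\lesssim D$. Identity (3.1) for $z$ follows by integration by parts when $h_0,h_1\in C_c^\infty(I)$, and by density in general.

Finally, put $a(t)=C\big(\|z_x(t)\|+\|d^{1/2}z_{xx}(t)\|\big)$. By (A.4), $\|a\|_{L^2(I)}\lesssim D$. The Sobolev embedding on $(L/4,3L/4)$ bounds $|z_x(t,L/2)|$ by a multiple of $\|z_x(t)\|+\|d^{1/2}z_{xx}(t)\|$. The Cauchy-Schwarz inequality gives
$$
|z_x(t,x)-z_x(t,L/2)|\le\|d^{1/2}z_{xx}(t)\|\Big(\log\frac L{2d(x)}\Big)^{1/2}.
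$$
Since $\omega^2\ge\log2$, we conclude that $|z_x|\le a\,\omega$ for large $C$. ∎
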